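# Convergence and divergence of asynchronous secant multisplitting methods

Claude

*Autonomous unpublished manuscript*

Asynchronous nonlinear multisplitting methods are studied in which each processor replaces its Jacobian by a secant approximation. The splittings may overlap. They are assumed to have Lipschitz continuous derivatives and to satisfy the spectral condition $\rho<1$ known for exact local solves, and the initial matrices are assumed close to the true ones. If values are read in the order in which they were computed, local convergence is shown for arbitrary unbounded delays. This covers the Broyden and Schubert updates and, for symmetric positive definite blocks, the PSB, BFGS and DFP updates. Without ordering, convergence holds in a ball of radius proportional to $(D+1)^{-1/2}$ if the data used at step $k$ date from step $\theta k-D$ or later, with $\theta>\rho^2$. A quadratic system in five unknowns shows that neither the threshold $\rho^2$ nor the exponent $1/2$ can be improved.

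**Keywords:** nonlinear multisplittings, asynchronous iterations, quasi-Newton methods, unbounded delays

**AMS subject classification:** 65H10, 65Y05, 90C53

## 1. Introduction

We are concerned with the solution on $L$ processors of

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

In a nonlinear multisplitting method [11], each processor works on its own subproblem, and the results are combined with diagonal weights. Szyld and Xu [16] showed that a certain spectral radius $\rho$ being less than one gives local convergence without synchronization, with no restriction on the size or the order of the delays; see also [2,9,12]. Their processors solve the subproblems exactly or take one Newton or SOR-type step. All of these are maps without memory.

When Jacobians are expensive, one would rather use a secant (quasi-Newton) step. Sequential block methods of this kind were analyzed by Martínez [14]. Xu [17] proved local convergence of asynchronous block Broyden and Schubert methods with bounded delays. The other proofs known to us for asynchronous quasi-Newton methods, such as those for optimization in [8,15], also bound the delays. There is a reason for this. The theory of Broyden, Dennis and Moré [4] controls the secant matrices by the sum of all past errors, and with unbounded delays this sum can be infinite.

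In this paper we determine when the bound on the delays can be removed. Assume that $\rho<1$, that the derivatives are Lipschitz continuous, and that the initial matrices are close to the true ones. We obtain three results.

- If no processor ever goes back to an older value, the method converges locally for *all* admissible delays, in a neighborhood independent of them (theorem 4.2).
- If values may be read in any order, it converges locally when the data used at step $k$ date from step $\theta k-D$ or later, with $\theta>\rho^2$. The radius of convergence is at least a constant times $(D+1)^{-1/2}$ (theorem 4.3).
- For every $\rho\in(0,1)$ there is a quadratic system on which Broyden's two updates and the PSB, BFGS and DFP updates all fail for every $\theta<\rho^2$. They fail from starting points arbitrarily close to the solution, with exact initial matrices and a schedule chosen for the starting point. With delays bounded by $D$ they can fail at a distance of order $D^{-1/2}$ (theorem 6.1).

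Thus the theorem of [16] is false for secant steps, and it becomes true once overtaken messages are discarded. In both convergent cases the asymptotic rate obeys the same bound $\rho$ as with exact solves. We do not decide the case $\theta=\rho^2$ for unordered schedules.

Several of our tools are known. The estimates for a single update come from [4,5,7]. Comparing a secant matrix with mean value Jacobians along a path of finite length is an idea used for Broyden's method in [13]. The new point in theorem 4.2 is that the secant equation forces the asynchronous path to have finite length, even with overlap. Delays growing linearly with $k$ are treated for contractions in [10]. The mechanism of our counterexample resembles parameter drift and bursting in adaptive control [1].

Section 2 reviews multisplittings and secant updates, and section 3 defines the asynchronous method. The convergence theorems are proved in section 4 and applied to H-matrices in section 5. The counterexample is given in section 6.

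## 2. Nonlinear multisplittings and secant updates

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for entrywise absolute values, $e$ for a vector of ones, and $\hat s=s/\|s\|$.

Let $S_1,\dots,S_L$ be sets, possibly overlapping, which cover $\{1,\dots,n\}$. Let $n_l$ be the cardinality of $S_l$ and $R_l\in\mathbb R^{n_l\times n}$ the restriction to $S_l$. Let $E_l$ be nonnegative diagonal matrices which vanish outside $S_l$ and sum to $I$. Put $W_l=E_lR_l^{\mathrm T}$, so that $\sum_l W_lR_l=I$ and $\sum_l W_le=e$.

**Definition 2.1** (cf. [11]). Maps $G_l:\mathbb R^n\times\mathbb R^{n_l}\to\mathbb R^{n_l}$ with $G_l(x,R_lx)=R_lF(x)$ form, together with the weights $E_l$, a nonlinear multisplitting of $F$. It is a block multisplitting if $G_l(x,\xi)=R_lF\bigl(x+R_l^{\mathrm T}(\xi-R_lx)\bigr)$.

The general multisplittings of [11,16] are those with $S_l=\{1,\dots,n\}$ for all $l$. At a zero $x^*$ of $F$, let

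$$M_l=\partial_2G_l(x^*,R_lx^*),\qquad N_l=-\partial_1G_l(x^*,R_lx^*).$$

Differentiating the identity in definition 2.1 gives $R_lF'(x^*)=M_lR_l-N_l$. If the $M_l$ are nonsingular, define

$$H_l=M_l^{-1}N_l,\qquad Q=\sum_{l=1}^L W_l|H_l|,\qquad \rho=\rho(Q). \tag{2}$$

By [16, lemma 4.5], $\rho<1$ is the convergence condition of [16, theorem 4.3].

A secant update is a rule $B^+=U(B,s,y)$ with $B^+s=y$. Let $\mathcal S$ be a linear space of square matrices. The least change update [7] takes for $B^+$ the matrix of $\mathcal S$ with $B^+s=y$ which is closest to $B$ in the Frobenius norm. This is Broyden's first update if $\mathcal S$ contains all matrices, the PSB update if it consists of the symmetric ones, and Schubert's update if it is defined by a sparsity pattern. The BFGS update is

$$B^+=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{yy^{\mathrm T}}{y^{\mathrm T}s}.$$

The dual of $U$ is defined by $(B^+)^{-1}=U(B^{-1},y,s)$. Broyden's second update is the dual of his first, and DFP is the dual of BFGS.

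**Definition 2.2.** An update is *regular* at a nonsingular $M\in\mathcal S$ if there are open neighborhoods $\mathcal N_0\subseteq\mathcal N$ of $M$ in $\mathcal S$, a function $\Psi$, and a constant $C_1\ge1$ with the following properties. For $B,X,X'\in\mathcal N$,

$$C_1^{-1}\|B-X\|^2\le\Psi(B,X)\le C_1\|B-X\|^2,\qquad |\Psi(B,X)-\Psi(B,X')|\le C_1\|X-X'\|. \tag{3}$$

For $B,X,Y\in\mathcal N_0$ and $s\ne0$, the matrix $B^+=U(B,s,Ys)$ is defined, lies in $\mathcal N$, and satisfies $B^+s=Ys$ and

$$\Psi(B^+,X)\le\Psi(B,X)-C_1^{-1}\|(B-X)\hat s\|^2+C_1\|Y-X\|^2. \tag{4}$$

**Lemma 2.3.** The least change updates and Broyden's second update are regular at every nonsingular $M\in\mathcal S$. The BFGS and DFP updates are regular at every symmetric positive definite $M$, with $\mathcal S$ the symmetric matrices.

*Proof.* In each case the formulas show that $B^+\to M$ as $B,Y\to M$, uniformly in $s$. This provides the two neighborhoods.

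For a least change update take $\Psi(B,X)=\|B-X\|_F^2$. Let $\Pi$ be the orthogonal projector in $\mathcal S$ with kernel $\{Z\in\mathcal S:Zs=0\}$. Then $B^+-X=(I-\Pi)(B-X)+\Pi(Y-X)$, and so

$$\Psi(B^+,X)=\Psi(B,X)-\|\Pi(B-X)\|_F^2+\|\Pi(Y-X)\|_F^2.$$

Since $(B-X)\hat s=(\Pi(B-X))\hat s$, this gives (4).

For BFGS take, as in [5], $\Psi(B,X)=\operatorname{tr}(X^{-1}B-I)-\log\det(X^{-1}B)$, which satisfies (3) near $M$. The update is invariant under linear changes of variables, so we may assume $X=I$ and $\|s\|=1$. We have

$$\operatorname{tr}B^+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^{\mathrm T}Bs}+\frac{\|Ys\|^2}{s^{\mathrm T}Ys},\qquad \det B^+=\frac{s^{\mathrm T}Ys}{s^{\mathrm T}Bs}\det B.$$

Hence $\Psi(B^+,I)=\Psi(B,I)-\chi(B)+\chi(Y)$, where

$$\chi(Z)=q-1-\log q+\|Zs-qs\|^2/q,\qquad q=s^{\mathrm T}Zs.$$

For $Z$ near $I$, $\chi(Z)$ lies between positive constant multiples of $(q-1)^2+\|Zs-qs\|^2=\|(Z-I)s\|^2$. This gives (4).

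For the two dual updates use $\Psi(B^{-1},X^{-1})$. With $y=Ys$,

$$(B-X)s=-B(B^{-1}-X^{-1})y-(B-X)X^{-1}(Y-X)s.$$

Thus $\|(B-X)\hat s\|\le C\|(B^{-1}-X^{-1})\hat y\|+C\|Y-X\|$, and (4) carries over with a larger constant. □

## 3. Asynchronous secant multisplitting methods

Processor $l$ keeps a vector $x_l\in\mathbb R^{n_l}$, initially $R_lx^0$, and a matrix $B_l$, initially $B_l^0$. It runs the following loop.

**Computational model 3.1** (Asynchronous secant multisplitting).

Repeat:

1. form $z:=\sum_jW_jx_j$ from the values at hand, and evaluate $f:=R_lF(z)$;
2. solve $B_ls=-f$, set $x_l:=R_lz+s$, and send $x_l$ to the other processors;
3. evaluate $g:=G_l(z,x_l)$ and, if $s\neq0$, set $B_l:=U_l(B_l,s,g-f)$.

Each pass costs two local function evaluations and no derivatives.

For the analysis we number the steps $k=1,2,\dots$, as in [3,12,16]. Let $J_k\neq\emptyset$ be the set of processors active at step $k$. A processor $l\in J_k$ computes $x_l^k$ from

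$$z=\sum_{j=1}^LW_jx_j^{r_l(j,k)},$$

and the other processors keep their vectors and matrices. We take $r_l(j,k)$ to be the step at which the value read was *computed*, or $0$ for an initial value. A schedule must satisfy the usual conditions:

(i) $r_l(j,k)\le k-1$;

(ii) $r_l(j,k)\to\infty$ as $k\to\infty$;

(iii) every $l$ belongs to infinitely many $J_k$.

The iterates are $x^k=\sum_lW_lx_l^k$.

**Definition 3.2.** A schedule is *ordered* if, for all $l$ and $j$, $r_l(j,k)$ is nondecreasing along the steps $k$ with $l\in J_k$. For $0<\theta\le1$ and $D\geq0$, it is a $(\theta,D)$-*schedule* if $r_l(j,k)\ge\theta k-D$ always holds.

The case $\theta=1$ is that of bounded delays. In an ordered schedule, messages may be lost or delayed without bound, and processors may run at arbitrarily different speeds. Order can always be enforced without waiting: messages carry a counter, and a message older than the one at hand is ignored.

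We measure progress in epochs. Let $k_0=0$. Let $k_{m+1}$ be the least integer greater than $k_m$ such that every value read at a step $k\ge k_{m+1}$ was computed at step $k_m$ or later. These numbers are finite by (ii), and $k_1=1$. Let $m(k)=\max\{m:k_m\le k\}$.

## 4. Local convergence

The following hypotheses are used throughout this section.

**(H)** $F(x^*)=0$. Near $(x^*,R_lx^*)$, each $G_l$ has a Lipschitz continuous derivative, and $\partial_2G_l$ takes its values in a linear space $\mathcal S_l$. Each $M_l$ is nonsingular, $U_l$ is regular at $M_l\in\mathcal S_l$, and $B_l^0\in\mathcal S_l$. Finally, $\rho<1$.

In the proofs we take $x^*=0$. Fix $\gamma\in(\rho,1)$. There are a positive vector $w$ and a number $\beta>0$ with $Qw+\beta e\le\gamma w$. Define positive vectors $w_l$ by

$$\gamma w_l=|H_l|w+\beta e,\qquad\text{so that}\qquad \sum_lW_lw_l\le w. \tag{5}$$

Let $t$ be the least number with $|x_l^0|\le tw_l$ for all $l$. It is at most a constant times $\|x^0\|$. Constants $C,c>0$, and those implied by $O(\cdot)$, are independent of the schedule and of the small parameters.

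In a step of processor $l$ with matrix $B$, put

$$Y=\int_0^1\partial_2G_l(z,R_lz+\lambda s)\,d\lambda\in\mathcal S_l .$$

Then $g-f=Ys$ and $f=-Bs$, so that

$$g=(Y-B)s. \tag{6}$$

**Lemma 4.1.** Let $\delta>0$ be sufficiently small and $t\|w\|\le\delta$. Suppose that all matrices used in steps $1,\dots,\bar k$ satisfy $\|B_l-M_l\|\le\delta$. Then in each of these steps

$$\|s\|+\|x_l\|+\|Y-M_l\|\le C\|z\|,\qquad \|x_l-H_lz\|\le C\|g\|+C\|z\|^2. \tag{7}$$

Moreover, for $k\le\bar k$, a value computed at a step $k\ge k_m$ satisfies $|x_l^k|\le\gamma^mtw_l$. At a step $k\ge k_{m+1}$, both $|z|$ and $|x^k|$ are at most $\gamma^mtw$.

*Proof.* Suppose that $\|z\|\le\delta$. The first part of (7) follows from $f=O(\|z\|)$ and the Lipschitz condition. The second follows from $g=M_lx_l-N_lz+O(\|z\|^2)$. With (6) we obtain $\|x_l-H_lz\|\le C\delta\|z\|$.

If the values read satisfy $|x_j|\le t'w_j$ with $t'\le t$, then $|z|\le t'w$ by (5). For small $\delta$ it follows that

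$$|x_l|\le t'(|H_l|w+C\delta e)\le\gamma t'w_l .$$

Induction on $k$, and then on $m$, gives the remaining assertions. □

It therefore suffices to keep the matrices within $\delta$ of the $M_l$. Our main convergence result does this with no assumption on the size of the delays.

**Theorem 4.2.** Assume (H). There is $\delta_0>0$ such that, if $\|x^0-x^*\|\le\delta_0$ and $\|B_l^0-M_l\|\le\delta_0$ for all $l$, then for every ordered schedule the iterates are well defined and converge to $x^*$. Moreover, $\sum_k\|x_l^k-x_l^{k-1}\|\le C\|x^0-x^*\|$ for each $l$.

*Proof.* We fix a small $\delta$, and afterwards a much smaller $\delta_0$. Suppose that the hypothesis of lemma 4.1 holds up to step $\bar k$. We show that the matrices present after this step are again within $\delta$ of the $M_l$.

Fix a processor $l$, and let $i=1,\dots,N$ number its steps among the first $\bar k$. Write $z_i,f_i,s_i,g_i,Y_i$ for the quantities in its $i$th step, $\xi_i=R_lz_i+s_i$ for the result, and $B_i$, $B_{i+1}$ for the matrices before and after the update. Put $\Delta z_i=z_{i+1}-z_i$, and similarly for the other quantities.

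*The local residuals.* For $i<N$ we have $B_{i+1}s_i=g_i-f_i$, also when $s_i=0$, and $B_{i+1}s_{i+1}=-f_{i+1}$. Subtracting,

$$B_{i+1}\Delta s_i=-\Delta f_i-g_i. \tag{8}$$

In particular,

$$\|\Delta s_i\|+\|\Delta\xi_i\|\le C\mu_i,\qquad\text{where }\mu_i=\|\Delta z_i\|+\|g_i\|.$$

All points involved are within $C\delta$ of the solution. The mean value theorem gives

$$\Delta f_i=(M_lR_l-N_l)\Delta z_i+O(\delta\mu_i),\qquad \Delta g_i=M_l\Delta\xi_i-N_l\Delta z_i+O(\delta\mu_i). \tag{9}$$

Hence $\Delta g_i=\Delta f_i+M_l\Delta s_i+O(\delta\mu_i)$, and (8) yields

$$g_{i+1}=(M_l-B_{i+1})\Delta s_i+O(\delta\mu_i)=O(\delta\mu_i).$$

Since $g_1=O(t)$, summation gives, for small $\delta$,

$$\sum_{i\le N}\|g_i\|\le Ct+C\delta\sum_{i<N}\|\Delta z_i\|. \tag{10}$$

*The length of the path.* Define the vectors

$$V_l=|\xi_1-x_l^0|+\sum_{i<N}|\Delta\xi_i|,\qquad Z_l=\sum_{i<N}|\Delta z_i|,$$

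both being zero if $N=0$. By the second equation in (9),

$$\Delta\xi_i=H_l\Delta z_i+O\bigl(\delta\|\Delta z_i\|+\|g_i\|+\|g_{i+1}\|\bigr).$$

Together with (10), this gives

$$V_l\le|H_l|Z_l+C(\delta\|Z_l\|+t)e. \tag{11}$$

Because the schedule is ordered, the values of processor $j$ read by processor $l$ form a subsequence, with repetitions, of the successive values of processor $j$. Therefore $Z_l\le\sum_jW_jV_j$.

Let $\lambda$ be the least number with $V_j\le\lambda w_j$ for all $j$. It is finite, since only $\bar k$ steps are involved. Then $Z_l\le\lambda w$. For small $\delta$, (5) and (11) give $V_l\le\gamma\lambda w_l+Cte$ for all $l$. Hence $\lambda\le Ct/(1-\gamma)$, and the Lipschitz condition yields

$$\sum_{i<N}\|\Delta Y_i\|\le C\sum_{i<N}\bigl(\|\Delta z_i\|+\|\Delta\xi_i\|\bigr)\le Ct. \tag{12}$$

*The matrices.* Apply (4) in the $i$th step with $X=Y=Y_i$, and use (3) to pass from $Y_i$ to $Y_{i+1}$. By (6) and (12),

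$$\Psi(B_{N+1},Y_N)+c\sum_{i\le N}\frac{\|g_i\|^2}{\|s_i\|^2}\le\Psi(B_1,Y_1)+Ct\le C(\delta_0+t)^2+Ct, \tag{13}$$

where terms with $s_i=0$ are omitted. Since $\|Y_N-M_l\|\le Ct$, it follows from (3) that $\|B_{N+1}-M_l\|\le\delta$ if $\delta_0$ is small enough.

This completes the induction on $\bar k$. Lemma 4.1 now gives convergence, and the bound on $\lambda$ gives the last assertion. □

We next drop the ordering.

**Theorem 4.3.** Assume (H), and let $\rho^2<\theta\le1$. There is $\delta_0>0$, independent of $D$, such that if

$$\|x^0-x^*\|\le\frac{\delta_0}{\sqrt{D+1}},\qquad \|B_l^0-M_l\|\le\delta_0\quad(l=1,\dots,L),$$

then for every $(\theta,D)$-schedule the iterates are well defined and converge to $x^*$.

*Proof.* Choose $\gamma$ with $\rho<\gamma<\sqrt\theta$. We have $k_{m+1}\le(k_m+D)/\theta+1$, and by induction $k_m\le m(D+1)\theta^{-m}$. As long as the hypothesis of lemma 4.1 holds, the sum over the steps of any one processor satisfies

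$$\sum_i\|Y_i-M_l\|^2\le Ct^2\sum_{m\ge0}k_{m+2}\gamma^{2m}\le C(D+1)t^2\le C\delta_0^2 .$$

Apply (4) with $X=M_l$ to obtain

$$\Psi(B_{N+1},M_l)+c\sum_{i\le N}\|(B_i-M_l)\hat s_i\|^2\le C\delta_0^2. \tag{14}$$

For small $\delta_0$ this gives $\|B_{N+1}-M_l\|\le\delta$, and induction completes the proof. □

In both theorems the secant steps become exact in the limit, in the sense of Dennis and Moré [6].

**Theorem 4.4.** Under the hypotheses of theorem 4.2 or 4.3, $\sum\|g\|^2/\|f\|^2<\infty$, the sum being over all steps with $f\ne0$. Furthermore,

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/m(k)}\le\rho .$$

*Proof.* The norms of $f$ and $s$ are comparable. The first assertion therefore follows from (13), or from (6), (14) and the bound on $\sum_i\|Y_i-M_l\|^2$. By (7), we then have $x_l=H_lz+o(\|z\|)$ as $k\to\infty$. Given any $\gamma'\in(\rho,1)$, construct the vectors (5) for $\gamma'$. From some epoch on, the induction in lemma 4.1 applies with $\gamma'$ in place of $\gamma$. Thus $\|x^k\|=O\bigl((\gamma')^{m(k)}\bigr)$. □

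**Remark 4.5.** If all $n_l=1$, each update gives $B^+=Y$. Lemma 4.1 then yields local convergence for every schedule. A failure therefore needs a block of size at least two.

## 5. The H-matrix case

Recall that the comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is an H-matrix if $\langle A\rangle$ is a nonsingular M-matrix.

**Corollary 5.1.** Let $F'$ be Lipschitz continuous near a zero $x^*$, and let $F'(x^*)$ be an H-matrix. Then theorems 4.2–4.4 apply to every block multisplitting, with any overlap and any weights, for both Broyden updates. They apply to Schubert's update if its pattern contains those of the blocks $R_lF'(x)R_l^{\mathrm T}$ for $x$ near $x^*$. If these blocks are symmetric positive definite, they also apply to PSB, BFGS and DFP.

*Proof.* In view of lemma 2.3, we only need the nonsingularity of the $M_l$ and $\rho<1$. We recall the argument of [16, theorem 5.2]. Each $M_l$ is a principal submatrix of $F'(x^*)$, hence an H-matrix, and $|M_l^{-1}|\le\langle M_l\rangle^{-1}$. For $w=\langle F'(x^*)\rangle^{-1}e>0$ we have $\langle M_l\rangle R_lw-|N_l|w=e$. Hence

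$$|H_l|w\le R_lw-\langle M_l\rangle^{-1}e<R_lw,$$

and so $Qw<w$. □

All these updates can thus be used for the semilinear difference equations of [16, section 6], whose Jacobian is a symmetric M-matrix.

## 6. An example of divergence

Fix $\rho\in(0,1)$ and put $\alpha=\rho/3$. For $x=(u_1,u_2,v_1,v_2,v_3)^{\mathrm T}$, let

$$F(x)=\begin{pmatrix}u_1+v_3u_2-\rho v_1\\ u_2+v_3u_1-\rho v_2\\ v_1-\alpha(v_2+v_3+u_1)\\ v_2-\alpha(v_1+v_3+u_1)\\ v_3-\alpha(v_1+v_2+u_1)\end{pmatrix},\qquad x^*=0. \tag{15}$$

We use the block multisplitting without overlap in which processor 1 owns $u=(u_1,u_2)^{\mathrm T}$ and three scalar processors own $v_1,v_2,v_3$. All $M_l$ are identity matrices, and $Q=I-F'(0)$ is nonnegative with all row sums equal to $\rho$. Thus $\rho(Q)=\rho$, and $F'(0)$ is a strictly diagonally dominant M-matrix. By [16, theorem 4.3], the method with exact solves or Newton steps converges locally for every schedule.

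We start with $B_l^0=M_l$. The scalar processors then keep the matrix $1$ and solve their equations exactly. A step of processor 1, with matrix $B$, is

$$u^+=u-B^{-1}\bigl(A(v_3)u-\rho(v_1,v_2)^{\mathrm T}\bigr),\qquad y=A(v_3)s,\qquad A(p)=\begin{pmatrix}1&p\\p&1\end{pmatrix}. \tag{16}$$

**Theorem 6.1.** Let processor 1 use Broyden's first or second update, or the PSB, BFGS or DFP update. Let $x^0=\varepsilon e$ and $B_l^0=M_l$. There are constants $\varepsilon_1,K>0$, depending only on $\rho$ and the update, such that in each of the following cases there is a schedule for which the iterates are well defined, do not converge, and satisfy $\limsup_k\|x^k\|_\infty\ge\varepsilon_1/4$.

(a) $0<\theta<\rho^2$ and $\varepsilon>0$ is sufficiently small, depending on $\theta$. The schedule is a $(\theta,8)$-schedule.

(b) $D$ is sufficiently large and $\varepsilon=\sqrt{2K/D}$. The schedule is a $(1,D)$-schedule.

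In both cases one processor is active at each step, and it uses its own latest value.

The proof rests on an identity. Let $p_\pm=\bar p\pm d$, $0<\sigma<1$ and $a=d/(1-\sigma)$. Then

$$A(p_\pm)s_\pm=Xs_\pm,\qquad\text{where}\quad s_\pm=\begin{pmatrix}\mp a\\1\end{pmatrix},\quad X=\begin{pmatrix}\sigma&\bar p\\ \bar p&1-ad\end{pmatrix}. \tag{17}$$

For small $\bar p$ and $d$, both true Jacobians are close to $I$. Yet the two secant pairs are exactly consistent with a matrix close to $\Lambda(\sigma)=\operatorname{diag}(\sigma,1)$. We shall use old messages to present these pairs alternately, until $B$ is close to $\Lambda(\sigma)$. The next step is then too long by a factor $1/\sigma$.

Below, every value that we do not specify is the latest one. A *sweep* consists of one step of each processor, each reading from the others the values present before the sweep.

**Lemma 6.2.** Suppose that $v_1=v_2=v_3=v$ and that $\zeta=\|x\|_\infty+\|B-I\|$ is sufficiently small. In all subsequent sweeps the three scalar values remain equal, $\|B-I\|\le C\zeta$, and

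$$v^+=\alpha(2v+u_1),\qquad u^+=\rho ve+O(\zeta\|x\|_\infty),\qquad \|x^+\|_\infty\le\tfrac{1+\rho}{2}\|x\|_\infty. \tag{18}$$

*Proof.* As long as $\|B-I\|\le C\zeta$, (18) follows from (16). Hence the sum of $\|A(v)-I\|^2=v^2$ over the sweeps is at most $4\zeta^2/(1-\rho)$. By (3) and (4) with $X=I$, the bound on $B$ persists, with a constant independent of the number of sweeps. □

We now fix some constants. Let $\sigma_*=\rho^2/9$. The update is regular at each point of the compact segment $\{\Lambda(\sigma):\sigma_*\le\sigma\le1\}$. Hence there are $\delta_1\in(0,\sigma_*/2]$ and a common constant $C_1$ such that the closed ball of radius $\delta_1$ in $\mathcal S$ about each of these points lies in a set $\mathcal N_0$ of definition 2.2. In these balls, $\|B\|\le2$ and $\|B^{-1}\|\le2/\sigma_*$.

Put $\delta_2=\delta_1/(4C_1)$. Choose $\delta_3>0$ so small that lemma 6.2 applies whenever $\zeta\le2\delta_3$, and gives

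$$\|B-I\|\le\delta_2/(6C_1). \tag{19}$$

A *configuration of level* $\varepsilon>0$ is a state in which

$$v_1=v_2=v_3=\varepsilon,\qquad \|u\|_\infty\le6\varepsilon/\rho,\qquad \|B-I\|\le\delta_3,$$

and the four values are initial values or were computed in the last four steps.

**Lemma 6.3.** There are $\varepsilon_1,K>0$ with the following property. From a configuration of level $\varepsilon\le\varepsilon_1$ one can reach, in at most $K\varepsilon^{-2}$ steps, a configuration of level in $[2\varepsilon,4\varepsilon]$. One can likewise reach one of level in $[\rho^2\varepsilon/2,\,3\varepsilon/4]$. Only values of the first configuration and later values are read. At some intermediate step, $\|x\|_\infty\le\varepsilon/3$.

*Proof.* Take $\sigma=\sigma_*$ for the first assertion and $\sigma=1/2$ for the second. A constant $\delta_4\le\delta_2/3$ is fixed in stage 4, and $\varepsilon_1$ is chosen last. Put

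$$h=\lceil\tfrac32\log_2(1/\varepsilon)\rceil,\qquad \eta=2^{-h}\le\varepsilon^{3/2},\qquad \kappa=(2\alpha)^h\varepsilon .$$

Note that $\kappa=o(\varepsilon)$ as $\varepsilon\to0$, and $\kappa\eta=\alpha^h\varepsilon\le\varepsilon/3$.

*Stage 1: descent.* Perform sweeps until $\|x\|_\infty\le\kappa\eta$. By lemma 6.2, $O(h)$ sweeps suffice, and (19) holds. Call the resulting values $\bar u$ and $\bar v$.

*Stage 2: control of the steps.* Call a number *available* if each of the three scalar processors has held it, in the configuration or later. The numbers $\varepsilon$ and $\bar v$ are available. If $v'$ and $v''$ are available, then three steps make $\alpha(v'+v''+\bar u_1)$ available. Starting from $\nu_{0,0}=\bar v$ and $\nu_{0,1}=\varepsilon$, produce in this way

$$\nu_{i+1,j}=\alpha\bigl(\nu_{i,\lfloor j/2\rfloor}+\nu_{i,\lceil j/2\rceil}+\bar u_1\bigr),\qquad 0\le j\le2^{i+1},\quad 0\le i<h.$$

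This takes $O(2^h)=O(\varepsilon^{-3/2})$ steps. Since $3\alpha<1$, induction gives $|\nu_{i,j}-\alpha^i\varepsilon j|\le\kappa\eta$. Taking $i=h$, we see that every number in $[0,\kappa]$ is within $2\kappa\eta$ of an available number.

Let $u^\circ=\frac12\rho\kappa e\in\mathbb R^2$. Suppose that $B$ lies in one of the balls above, that processor 1 reads $v_3=p\in\{\varepsilon,\bar v\}$, and that a target $\tilde u$ is given for which

$$b=A(p)u+B(\tilde u-u)\qquad\text{satisfies}\qquad\|b-u^\circ\|\le\tfrac12\rho\kappa. \tag{20}$$

Then $b/\rho\in[0,\kappa]^2$. Let processor 1 read available numbers $v_1,v_2$ nearest to the components of $b/\rho$. By (16),

$$u^+=\tilde u+B^{-1}\bigl(\rho(v_1,v_2)^{\mathrm T}-b\bigr)=\tilde u+O(\kappa\eta). \tag{21}$$

Do this once with $p=\bar v$ and $\tilde u=u^\circ$. Condition (20) holds because $\|b-u^\circ\|\le\|B-I\|\,\|u^\circ\|+O(\kappa\eta)$. By (3), (4) and (19), afterwards $\|B-I\|\le\delta_2/3$ for small $\varepsilon$.

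*Stage 3: drift.* Choose $1=\sigma_0>\sigma_1>\dots>\sigma_q=\sigma$, independent of $\varepsilon$, with gaps at most $\delta_2/3$. Suppose that

$$\|B-\Lambda(\sigma_{i-1})\|\le\delta_2/3,\qquad u=u^\circ+O(\kappa\eta).$$

We show that $O(\varepsilon^{-2})$ steps of processor 1 lead to $\|B-\Lambda(\sigma_i)\|\le\delta_4$, again with $u=u^\circ+O(\kappa\eta)$.

Use (17) with $\sigma_i$ in place of $\sigma$, and with $p_+=\varepsilon$ and $p_-=\bar v$. Then $\varepsilon/3\le d\le a=O(\varepsilon)$ and $X=\Lambda(\sigma_i)+O(\varepsilon)$. In particular, $\|B-X\|\le\delta_2$ at the start. With $\tau=\rho\kappa/100$, run repeatedly through the four targets

$$u^\circ+\tau s_+,\qquad u^\circ+\tau(s_++s_-),\qquad u^\circ+\tau s_-,\qquad u^\circ,$$

reading $v_3=p_+,p_-,p_+,p_-$ in turn. As long as $\|B-\Lambda(\sigma_i)\|\le\delta_1$, condition (20) holds for small $\varepsilon$, because

$$\|b-u^\circ\|\le\|u-u^\circ\|+\varepsilon\|u\|+2\|\tilde u-u\|\le7\tau+\varepsilon\rho\kappa .$$

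By (21), the successive steps equal $\tau s_+$, $\tau s_-$, $-\tau s_+$, $-\tau s_-$, up to errors $O(\kappa\eta)$. These errors do not accumulate, since the targets are fixed. Hence (17) gives

$$r:=(y-Xs)/\|s\|=O(\eta). \tag{22}$$

The symmetric matrix

$$Y=X+r\hat s^{\mathrm T}+\hat sr^{\mathrm T}-(r^{\mathrm T}\hat s)\hat s\hat s^{\mathrm T}$$

satisfies $Ys=y$ and $Y-X=O(\eta)$. The update depends only on $(B,s,y)$, so (4) applies with this $Y$:

$$\Psi(B^+,X)\le\Psi(B,X)-c\|(B-X)\hat s\|^2+C\eta^2. \tag{23}$$

Consider any of these steps but the first, and let $s'$ be the preceding step. The secant equation and (22) give $(B-X)\hat s'=O(\eta)$. Also,

$$|\det(\hat s,\hat s')|\ge\frac{2a}{1+a^2}-O(\eta)\ge\frac{\varepsilon}{4}.$$

Every unit vector in the plane is therefore a combination of $\hat s$ and $\hat s'$ with coefficients at most $4/\varepsilon$ in modulus. It follows that

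$$\|B-X\|\le\frac4\varepsilon\bigl(\|(B-X)\hat s\|+C\eta\bigr).$$

With (3) and (23) we obtain

$$\Psi(B^+,X)\le(1-c\varepsilon^2)\Psi(B,X)+C\eta^2 .$$

Since $\eta^2/\varepsilon^2\le\varepsilon$, after $N\geq1$ steps we have

$$\|B-X\|^2\le(1-c\varepsilon^2)^{N-1}C_1^2\delta_2^2+C\varepsilon. \tag{24}$$

As $C_1\delta_2=\delta_1/4$, this keeps $B$ within $\delta_1$ of $\Lambda(\sigma_i)$ for small $\varepsilon$, which justifies the argument inductively. For a suitable multiple $N=O(\varepsilon^{-2})$ of four, (24) gives $\|B-\Lambda(\sigma_i)\|\le\delta_4$.

Carrying this out for $i=1,\dots,q$, we arrive at $\|B-\Lambda(\sigma)\|\le\delta_4$ and $u=O(\kappa)=o(\varepsilon)$.

*Stage 4: a long step.* Let processor 1 read $v_1=\varepsilon$ and $v_2=v_3=\bar v$. By (16), each of the vectors $s$, $y$ and $u^+$ has the form

$$\frac{\rho\varepsilon}{\sigma}\bigl(e_1+O(\delta_4)+o(1)\bigr),\qquad e_1=(1,0)^{\mathrm T}.$$

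Each of the five updates is invariant under a common scaling of $s$ and $y$. Each is continuous at $(\Lambda(\sigma),e_1,e_1)$ and takes the value $I$ there. Hence $\|B^+-I\|\le\delta_3$ if $\delta_4$ and $\varepsilon$ are small.

Finally, let each scalar processor read $u^+$, and read $\bar v$ from the other two. All three obtain

$$\varepsilon'=\alpha(2\bar v+u_1^+)=\frac{\rho^2\varepsilon}{3\sigma}\bigl(1+O(\delta_4)+o(1)\bigr).$$

Choose $\delta_4$, and then $\varepsilon_1$, so small that in addition the last factor lies in $[0.9,1.1]$ and $\|u^+\|_\infty\le2\varepsilon'/\alpha=6\varepsilon'/\rho$. We have reached a configuration of level $\varepsilon'$. The factor $\rho^2/(3\sigma)$ equals $3$ for $\sigma=\sigma_*$ and $2\rho^2/3$ for $\sigma=1/2$. The four stages take $O(\varepsilon^{-2})$ steps in all. □

*Proof of theorem 6.1.* Consider a configuration of level $\varepsilon'\le\rho^2\varepsilon_1/8$. Apply lemma 6.3 indefinitely, raising the level when it is at most $\varepsilon_1/4$ and lowering it otherwise. The level stays in $[\varepsilon',\varepsilon_1]$ and exceeds $\varepsilon_1/4$ infinitely often. After each such occasion, $\|x\|_\infty$ falls to at most one third of the level. So the iterates do not converge, and $\limsup_k\|x^k\|_\infty\ge\varepsilon_1/4$. Every value read in this process satisfies

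$$k-r_l(j,k)\le K(\varepsilon')^{-2}+3, \tag{25}$$

and conditions (i)–(iii) hold.

(b) The initial state is a configuration of level $\varepsilon$. For $\varepsilon^2=2K/D$ and large $D$, the right-hand side of (25) is $D/2+3\le D$.

(a) We first let time pass while the error decays as slowly as possible. Put $t_m=4m+\lceil\theta^{-m}\rceil-1$. Let the $m$th sweep occupy the last four of the steps $t_{m-1}<k\le t_m$. Fill the earlier ones by letting a scalar processor repeat its step of that sweep. The values read at these steps date from step $t_{m-1}-3$ or later. Since $\theta t_m\le t_{m-1}+5$, the condition $r_l(j,k)\ge\theta k-8$ holds.

Choose $\omega\in(0,1)$ with $\theta<\rho^2(1-\omega)^2$. We claim that, for small $\varepsilon$, every sweep preserves the inequalities

$$v>0,\qquad |u_i-v|\le\omega v\quad(i=1,2).$$

They hold initially. If they hold before a sweep, then (18) with $\zeta=\varepsilon$ gives

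$$|v^+-\rho v|\le\rho\omega v/3,\qquad |u_i^+-\rho v|\le\rho\omega v/6 .$$

Therefore $|u_i^+-v^+|\le\rho\omega v/2\le\omega v^+$, which proves the claim.

Lemma 6.2 also gives $\|B-I\|\le C\varepsilon\le\delta_3$. So at step $t_m$ we have a configuration whose level $\varepsilon^{(m)}$ tends to zero and is at least $\rho^m(1-\omega)^m\varepsilon$. By the choice of $\omega$,

$$(\varepsilon^{(m)})^{-2}=o(\theta^{-m})=o(t_m).$$

Choose $m$ so large that $\varepsilon^{(m)}\le\rho^2\varepsilon_1/8$ and $K(\varepsilon^{(m)})^{-2}+3\le(1-\theta)t_m$. From step $t_m$ on, use the process of the first paragraph. By (25), all later steps satisfy

$$r_l(j,k)\ge k-(1-\theta)t_m\ge\theta k .$$

We have thus constructed a $(\theta,8)$-schedule with the required properties. □

Theorems 4.2 and 4.3 both apply to (15). For this system, the largest ball of starting points that is safe for all delays bounded by $D$ therefore has radius of exact order $D^{-1/2}$. If overtaken messages are discarded, one fixed ball is safe for all delays.
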